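# Predictive State Representations: The Cost of Approximating Them with Quantum Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamical system of linear dimension $k$ has a predictive state representation (PSR) of size $k$, yet it may have no finite POMDP model, and even no finite quantum model. The known separation from quantum models concerns exact modeling. We show that it survives approximation, and we determine its strength to leading order in the exponent. We construct a controlled system of linear dimension at most $k$, with rational parameters, 22 actions and two observations, for which any quantum model that stays within total variation distance $\varepsilon<1$ for $T$ steps needs a state vector of length at least $T^{k/2-O(k^{2/3})}$. Length $O(T^{k/2-1})$ always suffices, even for a POMDP. A simpler system gives a polynomial lower bound for every $k\ge5$. In the worst case, therefore, $\Theta(k\log T)$ qubits are needed to imitate a PSR with $k$ core tests.

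## 1 Introduction

A model of a dynamical system has to carry information from the past to the future, and classes of models differ in what they allow as the carrier. POMDPs use a probability vector over nominal states. Quantum models use a density matrix. PSRs (Littman, Sutton, & Singh, 2001) and observable operator models (Jaeger, 2000) use a vector of predictions. Singh, James, and Rudary (2004) proved that linear PSRs with $k$ core tests capture precisely the systems of linear dimension $k$. Together with an example of Jaeger's, this makes PSRs strictly more general than finite POMDPs.

Quantum models, which include hidden quantum Markov models and the QOMDPs of Barry, Barry, and Aaronson (2014), close part of this gap. Jaeger's example has a small exact quantum model (Adhikary, Srinivasan, Gordon, & Boots, 2020), so lower bounds for POMDPs do not carry over to them. The strongest separation that we know of is due to Fanizza, Lumbreras, and Winter (2024), who found processes of linear dimension 3 with no exact finite-dimensional quantum model. Their argument gives no rate for approximate models, and they mention approximation as a topic still to be studied. It leaves open whether every PSR can be imitated for $T$ steps by a quantum model of size polylogarithmic in $T$.

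In this paper we show that this is not possible. Let $N(T,\varepsilon)$ be the least length of the state vector of a quantum model that matches a given system for $T$ steps, under every policy, to within total variation distance $\varepsilon$. We construct systems of linear dimension at most $k$, independent of $T$ and $\varepsilon$, for which

$$N(T,\varepsilon)\ \ge\ T^{\,k/2-120k^{2/3}}$$

for every $\varepsilon<1$ and all large $T$. The coefficient $1/2$ is optimal, and POMDPs already attain it. This bound is informative only for very large $k$, so we also prove a bound $N(T,\varepsilon)\ge cT^{(k-3)/48}$ for every $k\ge5$.

The proofs have three steps. Random rotations force the state of a small model to depend smoothly on the state of the system. A rare observation then magnifies a tiny region of the state space, on which that dependence is nearly quadratic. Finally, quadratic dependence forces the model to record later actions so precisely that it cannot have been small. We close by discussing how these steps relate to earlier work.

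## 2 Systems and Their Approximation

A system has finite sets of actions and observations. It assigns to each test $t=a^1o^1\cdots a^jo^j$ the probability $p(t)$ of those observations given those actions. Its system-dynamics matrix has entries $p(t|h)$, with a row for each possible history $h$ and a column for each test $t$. The rank of this matrix is the *linear dimension*. A system of linear dimension $k$ has a linear PSR with $k$ core tests (Singh et al., 2004, Theorem 6).

A *policy* chooses each action as a function of the history. Two systems are *$(T,\varepsilon)$-close* if, under every policy, their distributions of length-$T$ histories are within total variation distance $\varepsilon$. Throughout, $0<\varepsilon<1$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

## 3 Models

### 3.1 Models with Quantum States

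The memory of a *quantum model* is an algebra $\mathcal M$ of complex block-diagonal matrices, with blocks of sizes $d_1,d_2,\ldots$. The model has an initial density matrix $\sigma_0\in\mathcal M$ and completely positive maps $\Phi_{ao}:\mathcal M\to\mathcal M$ such that each $\sum_o\Phi_{ao}$ preserves the trace. Its predictions are

$$\hat p(a^1o^1\cdots a^jo^j)=\operatorname{Tr}\Phi_{a^jo^j}\cdots\Phi_{a^1o^1}\sigma_0 .$$

Its *size* $N=\sum d_i^2$ is the number of real entries in its state vector. Its *Hilbert dimension* is $D=\sum d_i$, and it uses $\log_2D$ qubits. Note that $D\le N\le D^2$. A single block is a fully quantum memory, and several blocks give a memory that is partly classical.

### 3.2 Models with Hidden States

When all blocks have size one, we get a POMDP with $N$ nominal states whose observations are emitted on transitions. (Emitting from states instead multiplies $N$ by at most the number of observations.) The following routine consequence of polytope approximation is the benchmark for our lower bounds.

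**Theorem 1** *Every system of linear dimension $k\ge2$ is $(T,\varepsilon)$-close to a POMDP with $O_k((T/\varepsilon)^{k/2-1})$ nominal states.*

**Proof** Write the PSR states as columns $v(h)\in[0,1]^k$. They span $\mathbb R^k$, satisfy $M_{ao}v(h)=p(ao|h)v(hao)$, and lie in a hyperplane $u(v)=1$. Their closed convex hull $K$ generates a cone that every $M_{ao}$ preserves.

A convex body in the unit ball of $\mathbb R^d$ is within Hausdorff distance $\delta$ of an inscribed polytope with $O_d(\delta^{-(d-1)/2})$ vertices (Bronshtein & Ivanov, 1975). Apply this to $K$ in John's position, with center $z$. We get a polytope $P\subseteq K$ with $O_k(\delta^{1-k/2})$ vertices $v_i$ that contains $(1-\delta)K+\delta z$.

Put $Sv=(1-\delta)v+\delta u(v)z$. The image of the initial state under $S$, and all the vectors $SM_{ao}v_i$, are nonnegative combinations of vertices. Applying $u$ shows that the coefficients define a POMDP. Because $S-(1-\delta)I$ preserves the cone, this POMDP has $\hat p(t)\ge(1-\delta)^{T+1}p(t)$ for tests of length $T$. Take $\delta=\varepsilon/(T+1)$. □

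## 4 The Turn-Copy-Zoom System

### 4.1 Definition

Fix $n\ge3$, $1\le r<n$ and $b\ge1$. The system $\mathcal S(n,r,b)$ acts on vectors $(x_0,x,y_0,\ldots,y_{b-1})$ with a *weight* $x_0\in\mathbb R$, a *position* $x\in\mathbb R^n$ and *registers* $y_j\in\mathbb R^r$. These vectors stay in the cone $|x|\le x_0$, $|y_j|\le x_0$. Let $e=e_n$ be the last basis vector of $\mathbb R^n$. The initial vector is $(1,e,0)$. We also use the coordinates

$$\alpha=\tfrac12(x_0+x_n),\qquad \beta=\tfrac12(x_0-x_n),\qquad \bar x=(x_1,\ldots,x_{n-1}),$$

in which $|x|\le x_0$ becomes $\alpha,\beta\ge0$ and $|\bar x|^2\le4\alpha\beta$.

Each action-observation pair applies a linear map.

- Four **turn** actions apply an orthogonal matrix to $x$: the rotation by $\pm\arccos(3/5)$ of the first two coordinates, the swap of those coordinates, or the cyclic shift of all coordinates.
- **Copy**$_j$ sets $y_j$ to $(x_1,\ldots,x_r)$.
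- **Load**$_j$ sets $x$ to $(y_j,0)$.
- **Zoom** clears the registers. It sends $(\alpha,\beta,\bar x)$ to $(\alpha/4,\beta,\bar x/2)$ on observation 1, and to $(3\alpha/4,0,0)$ on observation 0.
- **Read** produces $\alpha\cdot(1,e,0)$ on observation 1, and $\beta\cdot(1,e,0)$ on observation 0.

Turns, copies and loads always give observation 0. The prediction for a test is the weight of the vector that results from it.

Every map preserves the cone, and each action preserves the weight summed over observations. So this is a valid system, with $2b+6$ actions. Its system-dynamics matrix factors through the space of vectors, and hence its linear dimension is at most $1+n+br$.

### 4.2 Episodes

Until the end of Section 5, fix a quantum model that is $(T,\varepsilon)$-close to $\mathcal S(n,r,b)$. Constants $c>0$ and implied constants may depend on $n,r,b,\varepsilon$ and on the parameter $\zeta$ introduced below. They do not depend on $T$ or on the model, and $T$ is taken large.

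The Solovay–Kitaev theorem says that if a finite inverse-closed set generates a dense subgroup of $SU(2)$, or of $SO(3)$, then every element is within $\delta$ of a word of length $O(\log^4(1/\delta))$ (Dawson & Nielsen, 2006). Our turns generate all coordinate permutations. Since $\arccos(3/5)/\pi$ is irrational, their rotations in two adjacent coordinate planes generate a dense subgroup of $SO(3)$. Each $g\in O(n)$ is a product of a permutation and at most $n^2$ coordinate-plane rotations. So $g$ is within $T^{-2}$ of a word of $O(\log^4T)$ turns.

Assign to $g$ the first such word. Let $\Phi_g$ be the channel that the model applies during this word, with the observations ignored. A *move* is one of these words, or a single copy, load, zoom or read. The *ideal system* applies $g$ exactly in place of its word. An *episode* is a sequence of at most $\log^2T$ moves that ends with a read.

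**Lemma 2** *There is a density matrix $\sigma\in\mathcal M$ such that, for every episode and every event determined by its zoom and read observations,*

$$\big|\sqrt{\hat p}-\sqrt p\,\big|\le\gamma:=T^{-1/2}\log^4T .$$

*Here $\hat p$ is the probability of the event in the model started from $\sigma$, and $p$ is its probability in the ideal system.*

**Proof** An episode takes at most $\ell=O(\log^6T)$ steps and returns the system to its initial state. Let $R=\lfloor T/\ell\rfloor$ and $\delta=R^{-1}\log(2/(1-\varepsilon))$. The *affinity* of two distributions is $\sum\sqrt{PQ}$, and their total variation distance is at least one minus their affinity.

Suppose that for every $\sigma$ some episode has affinity below $1-\delta$ between model and system. Consider the policy that computes the model's conditional state after each episode and then plays such an episode. By induction, the affinity after $R$ episodes is at most $(1-\delta)^R\le(1-\varepsilon)/2$. This contradicts closeness.

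So some $\sigma$ has $\sum(\sqrt P-\sqrt Q)^2\le2\delta$ for all episodes. The square roots of the two probabilities of any event then differ by at most $\sqrt{2\delta}=O(T^{-1/2}\log^3T)$.

It remains to pass to the ideal system. The probability of a future event is a linear functional that lies between $0$ and $x_0$ on the cone, so it is 1-Lipschitz in $x$. Replacing the words one at a time therefore changes a probability by at most $T^{-2}\log^2T$, and its square root by at most $T^{-1}\log T$. □

## 5 Small Quantum Models

Fix $0<\zeta\le1/8$. We call the model *small* if

$$N\le T^{(n-2)(1/2-3\zeta)}. \qquad (1)$$

### 5.1 The Effect of Turning

A *preparation* of a unit vector $x$ is an average of states $\Phi_{g_j}\cdots\Phi_{g_0}\sigma$ with $g_j\cdots g_0e=x$ and $j=O(\log T)$. All these sequences have the same ideal effect. Since the bound of Lemma 2 confines $\hat p$ to an interval, it also holds for their averages.

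**Lemma 3** *A small model has preparations $\rho(x)$ for which $\|\rho(x)-\tilde\rho(x)\|_1\le T^{-3}$ on the unit sphere, where $\tilde\rho$ is an $\mathcal M$-valued polynomial of degree at most $L=\Theta(T^{1/2-3\zeta})$.*

**Proof** Choose $g_x$ measurably with $g_xe=x$. Using Haar measure on $O(n)$, put

$$\rho_0(x)=\Phi_{g_x}\sigma,\qquad \rho_{j+1}(x)=\int\Phi_g\,\rho_j(g^{-1}x)\,dg .$$

These are preparations. For $j\ge1$ they are continuous in $x$, being convolutions of bounded functions.

The spherical harmonics of degree $d$ carry an irreducible representation $\pi_d$ of dimension $h_d\ge\binom{n+d-2}{n-2}$. On the degree-$d$ component of $\rho_j$, the recursion acts as $\int\pi_d(g)\otimes\Phi_g\,dg$.

Give $\mathcal M$ the Hilbert–Schmidt inner product. The Choi matrix of a channel restricted to the $i$th block is positive with trace $d_i$. So every channel, as an operator on $\mathcal M$, has $\|\Phi\|_2^2\le\sum d_i^2=N$. Schur orthogonality and Bessel's inequality, applied to each matrix entry of $\Phi_g$, now give

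$$\Big\|\int\pi_d(g)\otimes\Phi_g\,dg\Big\|_2^2\le N/h_d .$$

Hence the degree-$d$ component of $\rho_j$ has $L^2$ norm at most $(N/h_d)^{j/2}$. Passing to the supremum over the sphere costs a factor $\sqrt{h_d}$, and passing to the trace norm costs at most $\sqrt N$.

By (1) we can choose $L=\Theta(T^{1/2-3\zeta})$ so that $h_d\ge4N$ for $d>L$. For $j\ge5$, the components above degree $L$ then contribute at most

$$2^{5-j}N^3\sum_{d>L}h_d^{-2}\le2^{5-j}N^3 .$$

This is below $T^{-3}$ for some $j=O(\log T)$. □

### 5.2 The Effect of Zooming

A *setup* is a sequence of at most 24 turn and copy moves. A *probe* is a sequence of at most three moves ending with a read. Each probe has a Hermitian contraction $C\in\mathcal M$ such that, from any state $\omega$, the model's last observation is 1 with probability $\frac12\operatorname{Tr}(I+C)\omega$. It will be essential that $C$ does not depend on the setup.

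Given a setup, a probe has *direction* $v$, a unit vector, if ideally the setup and probe end in observation 1 with weight $\frac12(x_0+\langle v,x\rangle)$. Here $(x_0,x)$ is taken before the setup.

**Lemma 4** *Let the model be small and let $\mu=T^{-\zeta}$. Fix a setup and a probe $C_e$ of direction $e$, and put $F=\frac12(I+C_e)$. There are a density matrix $\omega$ and a linear map $J:\mathbb R^{n-1}\to\mathcal M$ such that the following hold up to $O(\mu^{1/3})$ in trace norm:*

$$F\omega=\omega,\qquad FJ(u)=0,\qquad C\omega=v_n\omega+J(\bar v),\qquad C^2\omega=\omega .$$

*Here $|u|\le1$, and $C$ is any probe whose direction $v$ has $|v_n|\le1/2$.*

**Proof** Let $\theta$ be the power of $1/2$ with $T^{2\zeta-1/2}\le\theta<2T^{2\zeta-1/2}$. Then

$$L\theta=O(\mu),\qquad\theta\le\mu,\qquad\gamma\le\theta\mu .$$

Let $\Lambda$ be the model's map for $\log_2(1/\theta)$ zooms that all give observation 1. It contracts the trace norm. Its ideal counterpart is $(\alpha,\beta,\bar x)\mapsto(\theta^2\alpha,\beta,\theta\bar x)$.

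*A quadratic expansion.* For a unit vector $u\in\mathbb R^{n-1}$, let $x_\varphi=(u\sin\varphi,\cos\varphi)$. Lemma 2 gives $\operatorname{Tr}\Lambda\rho(x_\varphi)=O(\theta^2+\varphi^2)$. Apply any linear functional of norm one to $\Lambda\tilde\rho(x_\varphi)$. The result is a trigonometric polynomial $f$ of degree at most $L$, with $|f(\varphi)|=O(L^{-2}+\varphi^2)$ for all real $\varphi$.

The function $f(\varphi)\big(\sin(L\varphi)/(L\varphi)\big)^2$ is therefore $O(L^{-2})$ on the real line, and it is entire of exponential type at most $3L$. By Bernstein's inequality, its $i$th derivative is $O(L^{i-2})$ for $i\le3$. Dividing by the second factor gives $f'''=O(L)$ for $|\varphi|\le1/L$.

Define the positive matrices $Q_\tau(u)=\theta^{-2}\Psi\Lambda\rho(x_{2\theta\tau})$, where $\Psi$ is the channel of the setup. For $|\tau|\le\mu^{-1/3}$, Taylor's theorem gives

$$Q_\tau(u)=Q_0+\tau P_1(u)+\tau^2P_2(u)+O\big(\mu(1+|\tau|^3)\big). \qquad (2)$$

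The matrix $Q_0$ does not depend on $u$. The matrix $P_1(u)$ is linear in $u$, because it comes from the derivative of $\tilde\rho$ at $e$.

*Comparison with the ideal system.* The ideal vector after the zooms, divided by $\theta^2$, has

$$(\alpha,\beta,\bar x)=\big(\cos^2\theta\tau,\ \theta^{-2}\sin^2\theta\tau,\ \theta^{-1}u\sin2\theta\tau\big). \qquad (3)$$

After division by $\theta^2$, the square roots of model and ideal probabilities agree to within $\gamma/\theta\le\mu$. Thus

$$\operatorname{Tr}Q_0=1+O(\mu),\quad \operatorname{Tr}(I-F)Q_0\le\mu^2,\quad \operatorname{Tr}Q_\tau=O(1+\tau^2),\quad \operatorname{Tr}FQ_\tau=O(1).$$

In particular, (2) at $\tau=\pm1$ shows that $P_1$ and $P_2$ are $O(1)$. For $0\le E\le I$ and $Q\ge0$, Cauchy–Schwarz gives

$$\|EQ\|_1=\|QE\|_1\le(\operatorname{Tr}EQ\cdot\operatorname{Tr}Q)^{1/2}. \qquad (4)$$

Write $\approx$ for equality up to $O(\mu^{1/3})$. By (4), $FQ_0\approx Q_0\approx Q_0F$. Now take $\tau=\pm\mu^{-1/3}$, where the error in (2) is $O(1)$. By (4), $Q_\tau F=O(|\tau|)$, and so $P_2F\approx0$. Also $FQ_\tau F=O(1)$, and subtracting the two signs gives $FP_1F\approx0$. Set $J(u)=P_1(u)F$. Then $FJ(u)\approx0$, and for bounded $\tau$,

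$$Q_\tau(u)F\approx Q_0+\tau J(u). \qquad (5)$$

*Probes.* Write $v=(u\sin\chi,\cos\chi)$ with $\pi/3\le\chi\le2\pi/3$. Put $\tau_+=\tan(\chi/2)$ and $\tau_-=-\cot(\chi/2)$. For bounded $\tau$, the vector (3) is $(1,\tau^2,2\tau u)+O(\theta^2)$. At $\tau_\pm$ it therefore has $x=\pm x_0v+O(\theta^2)$, so the probe's outcome is almost certain:

$$\operatorname{Tr}(I\mp C)Q_{\tau_\pm}=O(\mu^2).$$

By (4), $CQ_{\tau_\pm}\approx\pm Q_{\tau_\pm}$. Multiply on the right by $F$ and use (5). For $B_\pm=Q_0+\tau_\pm J(u)$ we get $CB_\pm\approx\pm B_\pm$. Since $Q_0=\cos^2(\chi/2)B_++\sin^2(\chi/2)B_-$, it follows that

$$CQ_0\approx Q_0\cos\chi+J(u)\sin\chi,\qquad C^2Q_0\approx Q_0 .$$

Take $\omega=Q_0/\operatorname{Tr}Q_0$. □

We will apply Lemma 4 to $\psi=\omega^{1/2}$. If $A$ has operator norm $O(1)$, then $\|A\psi\|_2^2=\operatorname{Tr}A\omega A^*=O(\|A\omega\|_1)$. So a relation $A\omega\approx0$ gives

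$$\|A\psi\|_2\le\eta,\qquad\text{where }\eta=\Theta(T^{-\zeta/6}). \qquad (6)$$

### 5.3 Systems with One Register

A single scalar register is already enough for a polynomial lower bound.

**Theorem 5** *For $k\ge5$, the system $\mathcal S(k-2,1,1)$ has linear dimension at most $k$, and $N(T,\varepsilon)\ge cT^{(k-3)/48}$ for all large $T$.*

**Proof** Let $n=k-2$ and $\zeta=1/8$. A model that is not small has $N>T^{(n-2)/8}\ge T^{(n-1)/48}$. So suppose that the model is small.

For $z\in[0,1/n]^{n-1}$, choose $g\in O(n)$ with $ge=(z,\sqrt{1-|z|^2})$. Use the setup that swaps coordinates $1$ and $n$, copies, swaps back, and applies $g$. The probe that loads, turns $e_1$ to $e$ and reads has direction $e$. For $i<n$, the probe $C_i$ that turns $e_i$ to $e$ and reads has direction $g^{\mathsf T}e_i$, whose last coordinate is $z_i$.

The Hermitian matrices $H_i=FC_iF$ do not depend on $z$. Lemma 4 and (6) give $\psi_z=\omega_z^{1/2}$ with $\|(H_i-z_i)\psi_z\|_2\le\eta$.

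Let $z$ range over a grid of spacing $5n\eta$. Let $\Pi_i(z_i)$ be the spectral projection of $H_i$ onto $[z_i-2n\eta,z_i+2n\eta]$. Then $\|(I-\Pi_i(z_i))\psi_z\|_2\le1/(2n)$. By telescoping, $B_z=\Pi_{n-1}(z_{n-1})\cdots\Pi_1(z_1)$ satisfies $\|B_z\psi_z\|_2\ge1/2$, so $\operatorname{Tr}B_z^*B_z\ge1/4$.

For each $i$ the intervals are disjoint, and hence $\sum_zB_z^*B_z\le I$. Taking traces gives $N\ge D\ge c\eta^{-(n-1)}$, which is the claimed bound. □

## 6 Systems with Eight Registers

To reach the exponent $k/2$ we must take $\zeta$ near zero, which weakens the precision $\eta$. We make up for this with registers of total dimension $O(m)$ that force the model to record on the order of $m^2$ parameters.

Let $m\ge2$ and $r=6m$. Split $\mathbb R^{3m}$ into three blocks of size $m$, and let $\Pi_1,\Pi_2$ project onto the last two. Let $U_1,\ldots,U_7$ be the orthogonal $r\times r$ matrices

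$$\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad \begin{pmatrix}q&0\\0&I\end{pmatrix},\qquad \frac1{\sqrt2}\begin{pmatrix}q&q\\I&-I\end{pmatrix},\qquad q\in\{I,\ I-2\Pi_1,\ I-2\Pi_2\}.$$

For $Y\in O(3m)$, put $O_0(Y)=I$ and $O_j(Y)=U_j\operatorname{diag}(Y,I)$.

Sections 6.1 and 6.2 use only the following data, and their constants depend only on $m$. We are given Hermitian contractions $C_{j,w}$ on $\mathbb C^D$, for $0\le j\le7$ and unit vectors $w\in\mathbb R^r$. We write $C(u)=\sum_iu_iC_{0,e_i}$. For each $Y$ we are given a density matrix $\omega_Y$ whose square root satisfies

$$\big\|\big(C_{j,w}-C(O_j(Y)w)\big)\psi_Y\big\|_2\le\eta,\qquad \big\|(C_{j,w}^2-I)\psi_Y\big\|_2\le\eta \qquad (7)$$

for all $j$ and $w$.

### 6.1 Distinguishable States

For a real $3m\times3m$ matrix $Z$, let $G_i=Z^{\mathsf T}\Pi_iZ$. Call $Z$ *good* if the real algebra generated by $I,G_1,G_2$ contains a symmetric matrix with a simple eigenvalue whose eigenvector $y$ has $Zy\ne0$. That matrix can be written as a symmetrized polynomial in $G_1,G_2$. Simple eigenvalues persist under perturbation, so the good matrices form an open set.

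**Lemma 6** *Let $\mathcal K$ be a compact set of good matrices and let $0<s\le1$. Let $\mathcal Y,\mathcal Y'\subset O(3m)$ be finite, with $(Y'-Y)/s\in\mathcal K$ for all $Y\in\mathcal Y$ and $Y'\in\mathcal Y'$. Then the averages $\bar\omega,\bar\omega'$ of $\omega_Y$ over the two sets have fidelity*

$$\|\bar\omega^{1/2}\bar\omega'^{1/2}\|_1=O_{\mathcal K}(\eta/s^2).$$

**Proof** A *kernel* assigns a $D\times D$ matrix to each pair $(Y,Y')$. Its norm is the trace norm of the resulting block matrix, divided by $\sqrt{|\mathcal Y||\mathcal Y'|}$. Put $\Delta=Y'-Y$ and $Z=\Delta/s$. We use three facts.

- The kernel $A_Y^*B_{Y'}$ has norm at most $\max\|A_Y\|_2\max\|B_{Y'}\|_2$.
- Multiplying by a scalar function of $Y$ alone, or of $Y'$ alone, multiplies the norm by at most the supremum of its modulus.
- Multiplying by a fixed smooth function of $Z$ multiplies the norm by $O(1)$, uniformly in $s$. To see this, cut the function off outside a neighborhood of $\mathcal K$. Fourier inversion then writes it as an absolutely convergent integral of products $e^{-i\langle\xi,Y\rangle/s}e^{i\langle\xi,Y'\rangle/s}$.

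By polar decomposition, the fidelity is the norm of the kernel $\kappa=\psi_Y^*\psi_{Y'}$. We also use the $r\times r$ array of kernels

$$R_{il}=\psi_Y^*C(e_i)C(e_l)\psi_{Y'}.$$

Below, transposes and matrix products act on array indices only, and two kernels are never multiplied together. The sign $\approx$ means that every entry of the difference has norm $O(\eta)$.

*Linear relations.* Write $O=O_j(Y)$ and $O'=O_j(Y')$. By (7),

$$w^{\mathsf T}O^{\mathsf T}RO'w\approx\psi_Y^*C_{j,w}^2\psi_{Y'}\approx\kappa .$$

By polarization, the symmetric part of $O^{\mathsf T}RO'$ is $\approx\kappa I$. The case $j=0$ gives $R\approx\kappa I+\Omega$, where $\Omega=\frac12(R-R^{\mathsf T})$. The other cases become

$$O^{\mathsf T}\Omega O'-O'^{\mathsf T}\Omega O\approx\kappa\operatorname{diag}(\Delta^{\mathsf T}\Delta,0). \qquad (8)$$

Split $\Omega$ into four blocks of size $3m$. The lower-left block of (8) says that $(U_j^{\mathsf T}\Omega U_j)_{21}\Delta\approx0$. For the three kinds of $U_j$ this reads

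$$\Omega_{12}\Delta\approx0,\qquad\Omega_{21}q\Delta\approx0,\qquad(q\Omega_{11}q+q\Omega_{12}-\Omega_{21}q-\Omega_{22})\Delta\approx0 .$$

So for each of the three matrices $q$,

$$\Omega_{11}q\Delta\approx q\Omega_{22}\Delta . \qquad (9)$$

The upper-left block of (8), for the first kind of $U_j$, is

$$Y^{\mathsf T}\Omega_{22}\Delta-\Delta^{\mathsf T}\Omega_{22}Y=Y^{\mathsf T}\Omega_{22}Y'-Y'^{\mathsf T}\Omega_{22}Y\approx\kappa\Delta^{\mathsf T}\Delta . \qquad (10)$$

Multiply (10) on the left by $Y$ and use $Y\Delta^{\mathsf T}=-\Delta Y'^{\mathsf T}$. This gives

$$\Omega_{22}\Delta\approx\Delta\Theta,\qquad\Theta=-Y'^{\mathsf T}(\Omega_{22}Y+\kappa\Delta). \qquad (11)$$

Since $Y'^{\mathsf T}\Delta+\Delta^{\mathsf T}Y'=\Delta^{\mathsf T}\Delta$, equation (10) also gives $\Theta+\Theta^{\mathsf T}\approx0$. We replace $\Theta$ by its antisymmetric part, which preserves the first relation in (11).

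By (9) and (11), $\Omega_{11}qZ=qZ\Theta+O(\eta/s)$. Transposing the case $q=I$ gives $Z^{\mathsf T}\Omega_{11}=\Theta Z^{\mathsf T}+O(\eta/s)$. Evaluating $Z^{\mathsf T}\Omega_{11}qZ$ in these two ways shows that $[\Theta,Z^{\mathsf T}qZ]=O(\eta/s)$. Therefore

$$[\Theta,G_i]=O(\eta/s),\qquad i=1,2. \qquad (12)$$

*Eliminating $\Theta$.* Near any point of $\mathcal K$, goodness provides a symmetric polynomial $G$ in $G_1,G_2$ with a simple eigenvalue $\lambda$ and a unit eigenvector $y$ satisfying $Zy\neq0$. There is also a matrix $S$ with $S(G-\lambda I)=I-yy^{\mathsf T}$. On a small neighborhood, all of these are smooth functions of $Z$. Let $\chi$ be a smooth function with compact support in that neighborhood.

Antisymmetry gives $y^{\mathsf T}\Theta y=0$, so $\Theta y=S[G,\Theta]y$. By (12) and the product rule for commutators, $\chi\Theta y=O(\eta/s)$. Then (11) gives $\chi\Omega_{22}\Delta y=O(\eta)$. Multiplying (10) by $y^{\mathsf T}$ on the left and by $y$ on the right, we obtain

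$$\chi\,\kappa\,s^2|Zy|^2\approx2\chi\,(Yy)^{\mathsf T}\Omega_{22}\Delta y\approx0 .$$

Since $|Zy|^{-2}$ is smooth on the neighborhood, $\chi\kappa=O(\eta/s^2)$. A finite partition of unity on $\mathcal K$ completes the proof. □

### 6.2 Counting the States

For a pair $X=(X_1,X_2)$ of real $m\times m$ matrices, let

$$A(X)=\begin{pmatrix}0&-X_1^{\mathsf T}&-X_2^{\mathsf T}\\X_1&0&0\\X_2&0&0\end{pmatrix}.$$

**Lemma 7** *There is a semialgebraic set $\mathcal B=-\mathcal B\subset\mathbb R^{2m^2}$, containing $0$ and of codimension at least $m^2/8$, such that $A(X)$ is good for all $X\notin\mathcal B$.*

**Proof** For $Z=A(X)$ we have $G_i=\Gamma_i\oplus0$, where $\Gamma_i=X_i^{\mathsf T}X_i$. Let $\mathcal B$ consist of those $X$ for which $\Gamma_1,\Gamma_2$ have a common invariant subspace, of some dimension $d$, such that either

1. $m/4\le d\le3m/4$, or
2. $d>3m/4$ and both restrictions commute with an orthogonal complex structure on the subspace.

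We first count dimensions among pairs of symmetric matrices. Preserving a given subspace imposes $2d(m-d)$ conditions, while the subspace has $d(m-d)$ parameters. So case 1 has codimension at least $d(m-d)\ge3m^2/16$. Commuting with a given complex structure imposes $2(d^2/4+d/2)$ further conditions, while that structure has $d^2/4-d/2$ parameters. So case 2 has codimension at least $d^2/4>m^2/8$.

The fibers of $X_i\mapsto X_i^{\mathsf T}X_i$ are $O(m)$-orbits, of dimension at most $m^2-m(m+1)/2$. Passing from $(\Gamma_1,\Gamma_2)$ to $X$ therefore does not reduce the codimension.

Now let $X\notin\mathcal B$, and split $\mathbb R^m$ orthogonally into minimal invariant subspaces. One of them, $V$, has dimension above $3m/4$, since otherwise some sum of them would fall under case 1.

Consider the matrices on $V$ that commute with both $\Gamma_i$. This set is closed under transposition, and its symmetric members are scalar by minimality. A nonzero antisymmetric member would have a negative scalar square, which is case 2. So the set contains only scalars.

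All other minimal summands of $\mathbb R^{3m}$ under $G_1,G_2$ have smaller dimension than $V$. By Schur's lemma and the double commutant theorem, the algebra generated by $I,G_1,G_2$ contains $yy^{\mathsf T}$ for every $y\in V$. Finally, $V$ is minimal and has dimension at least two, so $Z$ does not vanish on it. □

**Lemma 8** *The relations (7) imply $D\ge c\,\eta^{-m^2/36}$.*

**Proof** The points of a fixed ball that lie within $\lambda$ of a given semialgebraic set of codimension $p$ have volume $O(\lambda^p)$ (Yomdin & Comte, 2004). Take a maximal subset $\Xi$ of the unit ball of $\mathbb R^{2m^2}$ in which differences of distinct elements are more than $5\lambda$ away from $\mathcal B$. It is finite because $0\in\mathcal B$. Maximality and the volume bound give $|\Xi|\ge c\lambda^{-m^2/8}$. Fix $\lambda\le1/2$ so small that $|\Xi|\ge\max(16,\lambda^{-m^2/9})$.

We use $\Xi$ as a set of digits. To a string $\xi_{i_0},\ldots,\xi_{i_1}$ we associate

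$$X=\sum_{i=i_0}^{i_1}\lambda^i\xi_i,\qquad Y=\exp A(X)\in O(3m).$$

Suppose that two strings first differ at place $i$, and put $s=\lambda^i$. Then $(X'-X)/s$ is within $4\lambda$ of a difference of distinct digits. So it lies in a fixed compact set disjoint from $\mathcal B$. Moreover,

$$(Y'-Y)/s=A\big((X'-X)/s\big)+O(\lambda^{i_0}).$$

By Lemma 7 and openness, we can fix a constant $i_0$ so that all these matrices lie in one compact set of good matrices.

For each prefix, average $\omega_Y$ over the strings that extend it. By Lemma 6, the averages for the $|\Xi|$ one-digit extensions of a prefix have pairwise fidelity at most $f=O(\eta\lambda^{-2i_1})$. We may assume that $\eta$ is small, and choose $i_1$ so that

$$|\Xi|f\le\tfrac14,\qquad i_1\log(1/\lambda)=\tfrac12\log(1/\eta)-O(1).$$

Given $M$ equally likely states with pairwise fidelity at most $f$, some measurement identifies the state with error probability at most $Mf$ (Barnum & Knill, 2002). Apply Holevo's bound and Fano's inequality to this measurement. They show that the von Neumann entropy of a prefix's average exceeds the mean entropy of its extensions' averages by at least

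$$\tfrac34\log|\Xi|-\log2\ \ge\ \tfrac12\log|\Xi| .$$

Entropies lie between $0$ and $\log D$. Summing over the places therefore gives

$$\log D\ge\tfrac12(i_1-i_0+1)\log|\Xi|\ge\frac{m^2}{36}\log\frac1\eta-O(1). \qquad \square$$

### 6.3 The Optimal Exponent

We can now prove the main result.

**Theorem 9** *For every $k$ there is a system of linear dimension at most $k$, with rational parameters, at most 22 actions and two observations, such that for every $0<\varepsilon<1$ and all large $T$,*

$$N(T,\varepsilon)\ge T^{\,k/2-120k^{2/3}}.$$

**Proof** There is nothing to prove unless $k^{1/3}>240$. Put

$$m=\lceil3k^{2/3}\rceil,\qquad r=6m,\qquad n=k-1-8r,\qquad\zeta=13k^{-1/3}.$$

Then $n>r$ and $\zeta<1/8$. We use the system $\mathcal S(n,r,8)$. Suppose that a small model is $(T,\varepsilon)$-close to it.

For $Y\in O(3m)$, take the setup that, for $j=0,\ldots,7$ in order, applies $O_j(Y)^{\mathsf T}\oplus I$, copies to register $j$, and applies $O_j(Y)\oplus I$. Ideally this leaves $x$ unchanged, so a lone read is a probe of direction $e$.

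Let $C_{j,w}$ belong to the probe that loads register $j$, turns $(w,0)$ to $e$ and reads. This matrix does not depend on $Y$. The probe's direction is $(O_j(Y)w,0)$, whose last coordinate is zero.

By Lemma 4 and the linearity of $J$, both $C_{j,w}\omega_Y$ and $C(O_j(Y)w)\omega_Y$ equal $J(O_j(Y)w)$ up to $O(\mu^{1/3})$. Also $C_{j,w}^2\omega_Y$ equals $\omega_Y$ to the same accuracy. By (6), the relations (7) hold with $\eta=O(T^{-\zeta/6})$. Lemma 8 then gives

$$N\ge D\ge cT^{\zeta m^2/216}\ge cT^{117k/216}.$$

Since $117/216>1/2$, this contradicts (1) for large $T$.

So no close model is small, and every close model has

$$\frac{\log N}{\log T}>(n-2)\Big(\frac12-3\zeta\Big)\ge\frac k2-111k^{2/3}-26\ge\frac k2-120k^{2/3}. \qquad \square$$

**Corollary 10** *Fix $0<\varepsilon<1$. Over systems of linear dimension at most $k$, the supremum of $\limsup_{T\to\infty}\log N(T,\varepsilon)/\log T$ is $k/2-O(k^{2/3})$. For $k\ge5$ and $T$ large in terms of $k$ and $\varepsilon$, the worst-case number of qubits is $\Theta(k\log T)$, with absolute constants.*

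**Proof** Combine Theorems 1, 5 and 9 with $D\le N\le D^2$. □

## 7 PSRs and Quantum Realizations

Monràs and Winter (2016) showed that an exact quantum model requires an invariant cone with a semidefinite representation. Fanizza et al. (2024) then built processes whose only closed invariant cone is not semialgebraic. Their examples are uncontrolled and have linear dimension 3, and in those two respects they are stronger than ours. Theorems 5 and 9 add tolerance of any error below 1, a polynomial rate, and the optimal leading exponent. The gap between quantum and classical models is a different question; for controlled systems, see Lumbreras, Ma, Thompson, and Gu (2026).

Several of our steps adapt known ideas. Lemma 3 is a quasirandomness estimate of the kind used by Gowers (2008). Magnifying a neighborhood to expose a low-degree obstruction resembles the method of Scheiderer (2018) for spectrahedral shadows. Deriving operator relations from certain outcomes goes back to Tsirelson (1987).

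The counting in Theorem 5 and Lemma 8 belongs to the family of no-programming bounds (Nielsen & Chuang, 1997; Pérez-García, 2006; Kubicki, Palazuelos, & Pérez-García, 2019). Those bounds concern a device that is handed a specified quantum input. Here all inputs are classical and the model chooses its own encoding, so Lemmas 3 and 4 are needed first to constrain that encoding.

## 8 Conclusion and Future Work

We have shown that a PSR with $k$ core tests can require quantum models of size $T^{k/2-O(k^{2/3})}$, even when large errors are allowed. In the worst case, quantum memory does not improve on the leading exponent achieved by POMDPs.

Three questions remain. The term $O(k^{2/3})$ may not be necessary. For the number of qubits, our bounds are $(1/4-o(1))k\log_2T$ and $(1/2)k\log_2T$, so that constant is not determined. Finally, our proofs use control throughout, and they do not settle the rate for uncontrolled systems.
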